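# Optimal Plug-in Estimation of Heterogeneous Causal Effects via Equally Biased Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many heterogeneous causal effects are signed sums of regression functions from $J$ separate samples. A plug-in estimator, such as the T-learner, fits each sample on its own and adds the fits. It is widely believed that such an estimator must inherit the rate of the individual regressions, however simple the effect is. We determine the optimal plug-in rate, over all base learners, when the samples share a covariate distribution. Suppose that the metric entropies of the regressions and of the effect correspond to squared-error rates $n^{-a_\mu}$ and $n^{-a_\tau}$. For two samples the belief is false: the sharp worst-case rate is $n^{-a_\tau/(1+a_\tau-a_\mu)}$. It is attained by making the two regularization biases nearly equal, so that they cancel. For three or more samples the belief is true, and the sharp rate is $n^{-a_\mu}$. When the regressions are merely bounded and the effect is one of $p$ candidates, the sharp rates are $\sqrt{\log p/n}$ and $1/\log^2(2n/\log p)$, respectively.

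## I. Introduction

Heterogeneous causal effects are often identified by adding and subtracting regression functions. The conditional average treatment effect involves **two samples**, the treated and the controls. Difference-in-differences with repeated cross-sections involves **four samples** [3]. So does the heterogeneous long-term effect of Chen et al. [1], which combines the two arms of an experiment with the two arms of an observational study.

The simplest estimator fits one regression per sample and takes the signed sum. Künzel et al. [2] bound its risk by the risks of the individual regressions and state that, in general, it cannot be expected to converge faster. Their reason is that the samples are processed independently. The same upper bound, or the same reasoning, motivates the two-stage estimators in [1], [3]–[6].

An upper bound for accurate base learners, however, does not show what other base learners can achieve. To our knowledge, the following question has remained open: *how much of the simplicity of the effect can be exploited by regressions that never see each other's data?* It also arises whenever data holders can release fitted models but cannot pool their records.

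Our answer has a parallel in the identification formula of [1], [7]. There, two biased contrasts are combined into an unbiased one because their confounding biases are assumed to be equal. Here the cancellation concerns regularization bias, for which near-equality can be arranged by construction. Our contributions are as follows.

- For two samples, we construct a base learner whose biases in the two samples nearly agree whenever the effect is simple. This holds for any effect class and any bounded regressions.
- We prove a matching lower bound over all base learners.
- For three or more samples, we show that this cancellation gives no polynomial gain in the worst case, and we find the exact logarithmic gain that remains for unrestricted regressions.

The table lists the worst-case mean squared errors. The first row is the standard benchmark, and the other two are our results.

| Estimator | Entropy exponents $0<a_\mu\le a_\tau<1$ | Bounded regressions, $p$ candidate effects |
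|---|---|---|
| Two-stage, pooled data | $n^{-a_\tau}$ | $\log p/n$ |
| Best plug-in, $J=2$ | $n^{-a_\tau/(1+a_\tau-a_\mu)}$ | $\sqrt{\log p/n}$ |
| Best plug-in, $J\ge3$ | $n^{-a_\mu}$ | $1/\log^2(2n/\log p)$ |

## II. Related Work

**Plug-in and Two-stage Learners.** Theorem 1 of [2], in its arXiv version, gives the T-learner the rate of the arm-specific regressions. That paper also indicates briefly that the T-learner cannot, in general, reach the rate of the effect. Corollary 1 of [1] gives the corresponding upper bound for long-term effects. Two-stage methods improve on these bounds by regressing a pseudo-outcome or minimizing a joint loss [2], [4]–[6]. Kern et al. [12] post-process a T-learner for multiaccuracy in order to protect against covariate shift. *In contrast*, we optimize the integrated squared error over all base learners.

**Minimax Theory for Heterogeneous Effects.** Minimax rates over Hölder classes are studied in [8], [9], and recently for global losses [10] and rough designs [11]. *However*, the estimators there may use all samples jointly, so these results do not measure the cost of separate fitting.

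**Tools.** Our loss is the Q-aggregation loss [13] with an entropy penalty, as in [14]. Clipped sums of dictionary elements appear in the regularity lemma of [15]. We also use replace-one stability [16], the index of resolvability [17], and a discrete form of the squared-cosine prior familiar from the van Trees inequality [21]. For $J\ge3$ we draw on the theory of almost additive maps between Banach spaces. The random-sign recursion is modelled on [18], and averaging across scales comes from [19], [20]. *What is new* is the equal-bias construction, the two statistical lower bounds, and the resulting rates.

## III. Problem Definition, Assumptions

Fix $J\ge2$. We observe independent samples $\mathbb D_1,\dots,\mathbb D_J$. Sample $j$ consists of $n_j$ i.i.d. pairs $(X,Y)$ with regression function $\mu_j(x)=\mathbb E[Y\mid X=x]$. Put $n=\min_j n_j$. The estimand is
$$\tau=\sum_{j=1}^J c_j\mu_j,\qquad c_j\in\{-1,1\}.$$

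**Assumption 1 (Boundedness).** $|Y|\le1$ and $|\tau|\le1$.

**Assumption 2 (Common covariate law).** In every sample $X$ has the same unknown law $P$.

**Assumption 3 (Structure).** Each $\mu_j$ belongs to $\mathcal M$, and $\tau$ belongs to $\mathcal T$. These are known classes of measurable $[-1,1]$-valued functions that contain $0$ and are closed under negation.

Assumption 2 holds in a completely randomized experiment. If the covariate laws $P_j$ differ but the ratios $dP/dP_j$ are known and bounded, rejection sampling within each sample restores it. Theorem 1 also allows errors in this reweighting. Replacing $Y$ by $-Y$ in a sample changes $c_j$, so we may choose the signs freely. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$.

**Definition 1 (Plug-in estimator).** A plug-in estimator has the form
$$\hat\tau=\sum_{j=1}^Jc_jM_j(\mathbb D_j),$$
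where each base learner $M_j$ is an arbitrary measurable map from sample $j$ to square-integrable functions. It may depend on $\mathcal M$, $\mathcal T$ and the sample sizes.

Randomization, even if shared between learners, does not help. Averaging it out preserves this form and does not increase the risk.

**Task:** Determine the order of
$$R_J(\mathcal M,\mathcal T)=\inf_{M_1,\dots,M_J}\ \sup\ \mathbb E\|\hat\tau-\tau\|^2,$$
where the supremum is over all distributions satisfying Assumptions 1–3.

## IV. Heterogeneous Effect Estimators

### A. Baselines: Naive and Two-stage Estimators

The naive estimator tunes each $M_j$ to estimate $\mu_j$ and has the regression rate of $\mathcal M$.

A two-stage estimator draws an index $G$ uniformly from $\{1,\dots,J\}$, takes an unused observation from sample $G$, and forms the pseudo-outcome $Jc_GY$. Its conditional mean given $X$ is $\tau(X)$. Regression on $n$ such pseudo-outcomes therefore has the regression rate of $\mathcal T$, but it requires pooled data.

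### B. Equally Biased Estimator for Two Samples

Let $\tau=\mu_1-\mu_2$. Choose a countable dictionary $\mathcal D$ of $[-1,1]$-valued functions that is closed under negation. Give it a probability mass function $q>0$ with $q(-g)=q(g)$. For $\lambda>0$, define the index of resolvability
$$r_\lambda(f)=\inf_{g\in\mathcal D}\Big\{\|f-g\|^2+\lambda\log\frac2{q(g)}\Big\}.$$
This is the usual risk bound for learning $f$ from about $1/\lambda$ observations.

The estimator $\hat\tau_{eb}$ is constructed as follows.

- **S1.** For each finite word $w=(g_1,\dots,g_m)$ over $\mathcal D$, including the empty word, define
$$\pi(w)=2^{-m-1}\prod_{i=1}^mq(g_i),\qquad h_\varnothing=0,\qquad h_{wg}=\operatorname{clip}_{[-5,5]}(h_w+g).$$
Here $wg$ is $w$ with $g$ appended. For a distribution $\rho$ on words, put $h_\rho=\sum_w\rho(w)h_w$ and
$$\ell(\rho;x,y)=\tfrac14\big(y-h_\rho(x)\big)^2+\tfrac34\sum_w\rho(w)\big(y-h_w(x)\big)^2 .$$
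- **S2.** In each sample separately, with the same $\lambda$, compute
$$\hat\rho_j=\arg\min_\rho\ \frac1{n_j}\sum_{(X,Y)\in\mathbb D_j}\ell(\rho;X,Y)+\lambda\,\mathrm{KL}(\rho\|\pi).$$
Return $\hat\tau_{eb}=h_{\hat\rho_1}-h_{\hat\rho_2}$.

The population objective for a regression function $f$ is
$$F_f(\rho)=\int\ell(\rho;x,f(x))\,dP(x)+\lambda\,\mathrm{KL}(\rho\|\pi).$$
Let $\rho_f$ be its minimizer, $V(f)$ its minimum, and $\bar h_f=h_{\rho_f}$. The regularization bias $\bar h_f-f$ may be of constant size. It is nevertheless almost the same in the two samples.

**Lemma 1 (Equal Bias).** *For all $[-1,1]$-valued $\mu_1,\mu_2$,*
$$\big\|(\bar h_{\mu_1}-\mu_1)-(\bar h_{\mu_2}-\mu_2)\big\|^2\le41\,r_\lambda(\mu_1-\mu_2).$$

The proof is in Appendix A. Appending one letter turns the optimal fit for one sample into a nearly optimal fit for the other. The first term of $\ell$ forces nearly optimal fits to be close to each other.

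**Lemma 2 (Sampling Error).** *Let $C_0=6144$. Under Assumptions 1 and 2, if $\lambda n_j\ge C_0$, then*
$$\mathbb E F_{\mu_j}(\hat\rho_j)\le\Big(1+\frac{C_0}{\lambda n_j}\Big)V(\mu_j),\qquad V(\mu_j)\le2r_\lambda(\mu_j).$$

The proof is in Appendix B. Thus a penalty much larger than $1/n$ makes each fit concentrate around its biased population version.

### C. Path-averaged Estimator for Any Number of Samples

Let $\mathcal T=\{g_1,\dots,g_p\}$, take all $c_j=1$, and write $g_\beta=\sum_k\beta_kg_k$. Given an integer $L\ge1$, the estimator $\hat\tau_{pa}$ is constructed as follows.

- **S1.** In each sample, and for each $\eta_l=2^{-l}$ with $1\le l\le L$, compute a lasso solution
$$\hat\beta_{j,l}\in\arg\min_\beta\ \frac1{n_j}\sum_{(X,Y)\in\mathbb D_j}(Y-g_\beta(X))^2+2\eta_l\|\beta\|_1 .$$
- **S2.** Set $M_j=L^{-1}\sum_lg_{\hat\beta_{j,l}}$ and return $\hat\tau_{pa}=\sum_jM_j$.

**Lemma 3 (Path Averaging).** *Under Assumptions 1–3, for $p\ge2$ and an absolute constant $C$,*
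$$\mathbb E\|\hat\tau_{pa}-\tau\|^2\le CJ^2\Big(\frac1{L^2}+4^L\sqrt{\frac{\log p}n}\Big).$$

The proof is in Appendix C. The factor $L^{-2}$ arises because the combined biases at different penalty levels are almost orthogonal.

## V. Theoretical Analysis

We write $\lesssim$ and $\asymp$ for relations that hold up to constants. The constants may depend on $J$ and on the entropy parameters below, but not on $p$ or the sample sizes.

**Theorem 1 (Convergence Rate).** *Let $J=2$ and $\lambda n\ge C_0$, and let Assumption 1 hold. Suppose that the covariate laws satisfy $(1-\delta)P\le P_j\le(1+\delta)P$ for some $\delta\in[0,1/2]$. Then*
$$\mathbb E\|\hat\tau_{eb}-\tau\|^2\lesssim r_\lambda(\tau)+\Big(\frac1{\lambda n}+\delta\Big)\big\{r_\lambda(\mu_1)+r_\lambda(\mu_2)\big\}.$$

The proof is in Appendix D. With $\lambda=1/k$ and $\delta=0$, the bound is the effect's rate at sample size $k$ plus $k/n$ times the regressions' rate at sample size $k$. Taking $k\asymp n$ recovers the naive bound, and a smaller $k$ improves on it when the effect is simpler. The weighting error $\delta$ enters only through a product with the regression errors, as in the multiply robust bounds of [1].

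**Definition 2 (Entropy exponent).** A class has exponent $a\in(0,1)$ if its sup-norm covering numbers satisfy
$$\log N(\zeta)\lesssim\zeta^{-\theta(a)}\quad\text{for all }\zeta>0,\qquad\theta(a)=\frac{2(1-a)}a .$$

Such a class can be learned at squared-error rate $n^{-a}$. For example, an $s$-smooth Hölder ball on $[0,1]^d$ has exponent $2s/(2s+d)$.

**Theorem 2 (Optimal Plug-in Rate).** *Let $0<a_\mu\le a_\tau<1$, and put*
$$\gamma_2=\frac{a_\tau}{1+a_\tau-a_\mu},\qquad\gamma_J=a_\mu\quad(J\ge3).$$

1. *If $\mathcal M$ and $\mathcal T$ have exponents $a_\mu$ and $a_\tau$, then $R_J(\mathcal M,\mathcal T)\lesssim n^{-\gamma_J}$.*
2. *For each $J$ there are fixed classes on $[0,1)$ with these exponents such that $R_J(\mathcal M,\mathcal T)\gtrsim n^{-\gamma_J}$ for all sample sizes.*

**Theorem 3 (Unrestricted Regressions).** *Let $\mathcal M$ consist of all measurable functions from $[0,1)$ to $[-1,1]$. For $n$ larger than an absolute constant and $n^2\le p\le e^n$,*
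$$\sup_{|\mathcal T|\le p}R_J(\mathcal M,\mathcal T)\asymp\begin{cases}\sqrt{\log p/n},&J=2,\\[2pt] 1/\log^2(2n/\log p),&J\ge3.\end{cases}$$

**Corollary 1 (One Unknown Interaction).** *Let $J\ge3$, and let $X$ consist of $d=\lceil\log_2n\rceil$ independent uniform signs. Suppose that $\tau$ is either zero or $\pm\frac18$ times the product of an unknown subset of these signs, and that the regressions are otherwise arbitrary. Then every plug-in estimator has worst-case risk at least $\{168(d+1)\}^{-2}$.*

Appendix E develops the lower bounds, and Appendix F completes the three proofs. The lower bounds hold for binary outcomes and known $P$, even if all samples but one are arbitrarily large.

Whenever $a_\mu<a_\tau$, we have $a_\mu<\gamma_2<a_\tau$. In a randomized experiment, a suitable T-learner therefore beats $n^{-a_\mu}$ by a power of $n$ for every pair of such classes. For some pairs, no T-learner reaches $n^{-a_\tau}$.

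A third sample changes the answer because the case $\tau=0$ then forces each learner's bias to be almost additive in the regression function. With two samples there is no such constraint. Corollary 1 shows the size of the resulting loss: a two-stage estimator has risk $O(\log n/n)$ in the same problem.

The lower bounds in Theorems 2 and 3 are worst-case over classes, and particular classes can be easier. If $\mathcal T$ is a Hölder ball and $P$ is uniform, applying the same linear smoother to every sample already attains $n^{-a_\tau}$. Also, the families in [2] are defined by minimax rates and allow unknown propensities, whereas Theorem 2 uses entropy and Assumption 2.

## VI. Consequences for Data Combination

Under equi-confounding, Theorem 1 of [1] writes the long-term effect as
$$\tau=\{\mu^O_{Y-S}(1,\cdot)-\mu^O_{Y-S}(0,\cdot)\}+\{\mu^E_S(1,\cdot)-\mu^E_S(0,\cdot)\}.$$
Here $S$ and $Y$ are the short-term and long-term outcomes, and $O$ and $E$ label the observational and experimental data. Suppose that the outcomes are bounded and that the propensity and source weights are known and bounded. There are then three levels of pooling.

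- Fitting the four arms separately is the case $J=4$, with rate $n^{-a_\mu}$.
- Each source can merge its own arms through an inverse-propensity pseudo-outcome and release one fitted function. This is the case $J=2$, with rate $n^{-\gamma_2}$, and no records pass between sources.
- Pooling both sources gives the rate $n^{-a_\tau}$.

For $a_\mu=1/2$ and $a_\tau=9/10$, the three exponents are $1/2$, $9/14$ and $9/10$.

## VII. Conclusion

We have determined the worst-case cost of estimating a heterogeneous effect from separately fitted regressions. Two regressions can exploit the simplicity of their difference by having nearly equal biases. With three or more, the worst-case gain is at most logarithmic. Our two-sample learner optimizes over an infinite set of words and is not claimed to be computationally efficient. An efficient version, and a data-driven choice of the common penalty, are left open.

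## Appendix A. Proof of Lemma 1

**Strong convexity.** For a probability measure $Q$ on pairs $(x,y)$ with $|y|\le2$, let
$$G(\rho)=\int\ell(\rho;x,y)\,dQ+\lambda\,\mathrm{KL}(\rho\|\pi).$$
The first term is bounded and continuous in total variation. Since the words are countable, sublevel sets of the second term are compact in total variation. Hence $G$ has a minimizer $\rho^*$.

Write $H^2(\rho,\rho')=\sum_w(\sqrt{\rho(w)}-\sqrt{\rho'(w)})^2$, and recall that $H^2\le\mathrm{KL}$. For $\rho$ with $G(\rho)<\infty$ and $\rho_t=(1-t)\rho^*+t\rho$,
$$(1-t)\mathrm{KL}(\rho^*\|\pi)+t\,\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(\rho_t\|\pi)=(1-t)\mathrm{KL}(\rho^*\|\rho_t)+t\,\mathrm{KL}(\rho\|\rho_t)\ge tH^2(\rho,\rho_t).$$
The corresponding convexity gap of the loss is $\frac14t(1-t)\int(h_\rho-h_{\rho^*})^2dQ$. Use $G(\rho_t)\ge G(\rho^*)$, divide by $t$, and let $t\downarrow0$. This gives
$$G(\rho)-G(\rho^*)\ge\tfrac14\int(h_\rho-h_{\rho^*})^2dQ+\lambda H^2(\rho,\rho^*).\tag{1}$$
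In particular, the population and empirical minimizers are unique.

**Lipschitz continuity.** Let $|f|,|f'|\le2$. Up to a term free of $\rho$, the difference $F_f(\rho)-F_{f'}(\rho)$ equals $-2\langle f-f',h_\rho\rangle$. Adding (1) for the two objectives gives
$$\tfrac12\|\bar h_f-\bar h_{f'}\|^2\le2\langle f-f',\bar h_f-\bar h_{f'}\rangle .$$
Therefore
$$\|\bar h_f-\bar h_{f'}\|\le4\|f-f'\|.\tag{2}$$

**Appending a letter.** Let $g\in\mathcal D$ with $|f|,|f+g|\le2$, and put $\kappa=\lambda\log(2/q(g))$. Write $\rho g$ for the law of $wg$ when $w\sim\rho$. Since $\pi(wg)=\pi(w)q(g)/2$,
$$\lambda\,\mathrm{KL}(\rho g\|\pi)=\lambda\,\mathrm{KL}(\rho\|\pi)+\kappa .$$

Fix $x$, and set
$$y=f(x)+g(x),\qquad u_w=h_w(x)+g(x),\qquad u_w^\circ=h_{wg}(x).$$
Let $e(x)=\mathbb E_\rho|u_w-u_w^\circ|\in[0,1]$ be the average amount clipped. We have $|y|\le2$, $|u_w|\le6$ and $|u^\circ_w|\le5$, and clipping acts only when $|u_w|>5$. Hence
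$$(y-u_w^\circ)^2\le(y-u_w)^2-6|u_w-u_w^\circ|,\qquad(y-\mathbb E_\rho u_w^\circ)^2\le(y-\mathbb E_\rho u_w)^2+15e(x).$$
Weight these inequalities by $3/4$ and $1/4$, and use $y-u_w=f(x)-h_w(x)$. We obtain
$$F_{f+g}(\rho g)\le F_f(\rho)+\kappa-\tfrac34\int e\,dP.\tag{3}$$

Applying (3) with $(f+g,-g)$ in place of $(f,g)$ shows that $V(f)\le V(f+g)+\kappa$. Now take $\rho=\rho_f$ in (3) and apply (1):
$$\tfrac14\|h_{\rho g}-\bar h_{f+g}\|^2+\tfrac34\int e\,dP\le V(f)+\kappa-V(f+g)\le2\kappa .$$
Also $\|\bar h_f+g-h_{\rho g}\|^2\le\int e^2dP\le\int e\,dP$. Together these give
$$\|\bar h_{f+g}-\bar h_f-g\|^2\le16\kappa.\tag{4}$$

Finally, let $\tau=\mu_1-\mu_2$. Apply (4) with $f=\mu_2$, and (2) to $\mu_1$ and $\mu_2+g$:
$$\|\bar h_{\mu_1}-\bar h_{\mu_2}-\tau\|\le5\|\tau-g\|+4\sqrt\kappa .$$
By Cauchy–Schwarz, the square of the right side is at most $41(\|\tau-g\|^2+\kappa)$. Take the infimum over $g$. ∎

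## Appendix B. Proof of Lemma 2

We drop the index $j$. Evaluating $F_\mu$ at the point mass on the one-letter word $(g)$ gives $\|\mu-g\|^2+\lambda\log(4/q(g))$. Hence $V(\mu)\le2r_\lambda(\mu)$.

Let $\rho=\hat\rho$. Let $\rho'$ be the minimizer after the first observation $Z=(X,Y)$ is replaced by an independent copy $Z'=(X',Y')$. Put $H=H(\rho,\rho')$ and
$$v(\rho,x)=\sum_w\rho(w)(h_w(x)-\mu(x))^2,\qquad T(x)=\sum_w|\rho(w)-\rho'(w)|\,|h_w(x)-\mu(x)|,$$
$$W=v(\rho,X)+v(\rho',X)+v(\rho,X')+v(\rho',X'),$$
$$\Gamma=\ell(\rho';Z)-\ell(\rho;Z)+\ell(\rho;Z')-\ell(\rho';Z').$$

Cauchy–Schwarz gives $T(x)\le H\sqrt{2W}$ for $x\in\{X,X'\}$. The signed measure $\rho-\rho'$ has total mass zero, and $|h_w|\le5$ and $|y|,|\mu|\le1$. It follows that
$$|\ell(\rho;x,y)-\ell(\rho';x,y)|\le12T(x),\qquad|v(\rho,x)-v(\rho',x)|\le6T(x).\tag{5}$$

Adding (1) for the two empirical objectives gives
$$2\lambda H^2\le\Gamma/n\le24H\sqrt{2W}/n .$$
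Thus $H\le12\sqrt{2W}/(\lambda n)$, and
$$T(X),\,T(X')\le\frac{24W}{\lambda n},\qquad\Gamma\le\frac{576W}{\lambda n}.$$
By the second inequality in (5),
$$W\le2\{v(\rho',X)+v(\rho,X')\}+\frac{288W}{\lambda n}.$$
Since $\lambda n\ge576$, this yields $W\le4\{v(\rho',X)+v(\rho,X')\}$. In each term on the right, the evaluation point is independent of the fit. Each term therefore has mean at most $\frac43\mathbb EF_\mu(\hat\rho)$, so
$$\mathbb EW\le\tfrac{32}3\,\mathbb EF_\mu(\hat\rho).$$

Let $\sigma^2=\mathbb E(Y-\mu(X))^2$. Comparison with $\rho_\mu$ shows that the minimum of the empirical objective has mean at most $V(\mu)+\sigma^2$. By exchangeability, $\mathbb E\Gamma/2$ is the expected difference between the population loss and the empirical loss of $\hat\rho$. Consequently,
$$\mathbb EF_\mu(\hat\rho)\le V(\mu)+\tfrac12\mathbb E\Gamma\le V(\mu)+\frac{3072}{\lambda n}\mathbb EF_\mu(\hat\rho).$$
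The expectation is finite, since comparison with $\pi$ gives $\lambda\,\mathrm{KL}(\hat\rho\|\pi)\le36$. Rearranging proves the lemma. ∎

## Appendix C. Proof of Lemma 3

**Bias.** Let $U_j(\eta)\in[0,1]$ be the minimum over $\beta$ of $\|\mu_j-g_\beta\|^2+2\eta\|\beta\|_1$, and let $\beta_{j,l}$ attain $U_j(\eta_l)$. The optimality conditions give
$$|\langle\mu_j-g_{\beta_{j,l}},g_k\rangle|\le\eta_l\quad\text{for every }k.$$
Using $\beta_{j,l}$ as a candidate at the next level gives $U_j(\eta_{l+1})\le U_j(\eta_l)-\eta_l\|\beta_{j,l}\|_1$. By telescoping, $\sum_l\eta_l\|\beta_{j,l}\|_1\le1$.

Define
$$D_l=\sum_jg_{\beta_{j,l}}-\tau=-\sum_j(\mu_j-g_{\beta_{j,l}}).$$
Since $\tau\in\mathcal T$, the first expression represents $D_l$ with coefficients of $\ell_1$-norm at most $s_l=1+\sum_j\|\beta_{j,l}\|_1$. The second shows that $|\langle D_l,g_k\rangle|\le J\eta_l$. Hence $|\langle D_l,D_{l'}\rangle|\le Js_l\eta_{l'}$, and
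$$\Big\|\sum_lD_l\Big\|^2\le2J\sum_{l\le l'}s_l\eta_{l'}\le4J\sum_ls_l\eta_l\le4J(J+1).$$
The population version of $\hat\tau_{pa}$ thus has squared error at most $4J(J+1)/L^2$.

**Sampling error.** Comparison with $\beta=0$ shows that $\hat\beta_{j,l}$ and $\beta_{j,l}$ have $\ell_1$-norm at most $1/(2\eta_l)$. On this ball, $(Y-g_\beta)^2$ is a linear combination of the pairwise products of $Y,g_1,\dots,g_p$. The absolute values of its coefficients sum to at most $\eta_l^{-2}$.

Let $\Xi_j$ be the largest absolute difference between the sample mean and the expectation of such a product. Hoeffding's maximal inequality gives $\mathbb E\,\Xi_j\lesssim\sqrt{\log p/n}$. The population objective at $\hat\beta_{j,l}$ exceeds its minimum by at most $2\eta_l^{-2}\Xi_j$. By convexity, this excess is at least $\|g_{\hat\beta_{j,l}}-g_{\beta_{j,l}}\|^2$. Averaging over $l$ and summing over $j$ completes the proof. ∎

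## Appendix D. Proof of Theorem 1

Both terms of $F_{\mu_j}$ are nonnegative. Replacing $P$ by $P_j$ therefore changes the objective by a factor between $1-\delta$ and $1+\delta$. Applying Lemma 2 under $P_j$ gives
$$\mathbb EF_{\mu_j}(\hat\rho_j)\le\frac{1+\delta}{1-\delta}\Big(1+\frac{C_0}{\lambda n}\Big)V(\mu_j)\le\Big(1+8\delta+\frac{C_0}{\lambda n}\Big)V(\mu_j).$$
By (1) and $V(\mu_j)\le2r_\lambda(\mu_j)$,
$$\mathbb E\|h_{\hat\rho_j}-\bar h_{\mu_j}\|^2\le8\Big(8\delta+\frac{C_0}{\lambda n}\Big)r_\lambda(\mu_j).$$
Combine this with Lemma 1 and the triangle inequality. ∎

## Appendix E. Lower Bounds for Arbitrary Base Learners

Let $P$ be uniform on $[0,1)$, let $Y\in\{-1,1\}$, take all $c_j=1$, and suppose $n_1=n$. The law of each sample is then determined by its regression function. Every regression function used below is bounded by $1/2$.

Fix a plug-in estimator with finite worst-case risk $\varepsilon^2$. Write $M=M_1$, and let
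$$b(f)=\mathbb E_fM-f$$
be its bias when $\mu_1=f$. Moving a fixed function from $M_1$ to $M_2$ does not change $\hat\tau$, so we may assume $b(0)=0$.

**Lemma 4 (Constraints on a Base Learner).** *Whenever the regression functions involved belong to $\mathcal M$, the following hold.*

- *(a) $\mathbb E_f\|M-\mathbb E_fM\|^2\le\varepsilon^2$.*
- *(b) $\|b(f+g)-b(f)\|\le2\varepsilon$ for $g\in\mathcal T$.*
- *(c) If $J\ge3$, then $\|b(f+f')-b(f)-b(f')\|\le4\varepsilon$.*
- *(d) If $n\|f-f'\|^2\le1/2$, then every real-valued or $L_2$-valued statistic $S$ of sample 1 with finite variance under $f$ satisfies $\|\mathbb E_{f'}S-\mathbb E_fS\|^2\le\mathbb E_f\|S-\mathbb E_fS\|^2$.*

*Proof.* By independence, the risk is the sum of the $J$ variances plus the squared norm of the sum of the $J$ biases. In the configurations below, unlisted regression functions are zero.

The configuration $(f,-f)$ gives (a). Subtracting its total bias from that of $(f+g,-f)$ gives (b). For (c), combine the total biases of
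$$(f+f',-f,-f'),\qquad(f,-f,0),\qquad(f',0,-f'),\qquad(0,0,0)$$
with signs $+,-,-,+$. Each configuration has $\tau=0$, and the biases of $M_2,\dots,M_J$ cancel.

For (d), the chi-square divergence of the sample law under $f'$ from that under $f$ is
$$\Big(1+\int\frac{(f'-f)^2}{1-f^2}dP\Big)^n-1\le e^{2/3}-1<1.$$
Apply Cauchy–Schwarz. ∎

When $[0,1)$ is divided into $N$ equal cells, we identify vectors in $\mathbb R^N$ with step functions. We write $M^{(i)}$ for the average of $M$ on cell $i$. By (a) and Jensen's inequality,
$$\frac1N\sum_{i=1}^N\operatorname{sd}_f(M^{(i)})\le\varepsilon.\tag{6}$$

**Lemma 5 (Two Samples).** *Let $N\ge1$ and $K\ge4$ be integers, and let $0<A\le1/2$ satisfy $2nA^2\le NK^2$. Put $\Delta=A/K$. Let $\mathcal M_0$ be the set of step functions on $N$ equal cells that are bounded by $A$. There is a symmetric set $\mathcal T_0\ni0$ of functions bounded by $\Delta$, with*
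$$|\mathcal T_0|\le35NK^2e^{16N/K^2},$$
*such that $\varepsilon\ge\Delta/8$ whenever $\mathcal M\supseteq\mathcal M_0$ and $\mathcal T\supseteq\mathcal T_0$.*

*Proof.* **A reversible walk.** For $z\in\{1,\dots,K-1\}^N$ and $u\in\{-1,1\}^N$, define
$$\nu(z)\propto\prod_i\sin^2\frac{\pi z_i}K,\qquad t_i(z)=\tan\frac\pi K\cot\frac{\pi z_i}K,\qquad\Lambda(z,u)=\prod_i(1+u_it_i(z)),$$
where $\nu$ is a probability distribution. The addition formula for the sine gives
$$1+u_it_i(z)=\frac{\sin(\pi(z_i+u_i)/K)}{\sin(\pi z_i/K)\cos(\pi/K)}.$$
Hence $\nu(z)\Lambda(z,u)$ is nonnegative, vanishes when $z+u$ leaves the grid, and is otherwise invariant under $(z,u)\mapsto(z+u,-u)$.

Under $\nu$, the $t_i$ are independent and have mean zero. Since $\sum_{k=1}^{K-1}\cos^2(\pi k/K)\le\sum_{k=1}^{K-1}\sin^2(\pi k/K)$, we also have $\mathbb E_\nu t_i^2\le\tan^2(\pi/K)\le16/K^2$. It follows that $\mathbb E_\nu\Lambda(z,u)=1$ for every $u$. For uniformly distributed $u$,
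$$\mathbb E_u[\Lambda(z,u)u]=t(z),\qquad\mathbb E_\nu\mathbb E_u\Lambda(z,u)^2\le e^{16N/K^2}.$$

**A small set of moves.** Draw $m=\lceil16NK^2e^{16N/K^2}\rceil$ independent uniform sign vectors. Let $\mathcal U$ be the multiset consisting of these vectors and their negatives, and put
$$s(z)=\frac1{2m}\sum_{u\in\mathcal U}\Lambda(z,u)u .$$
This is an average of $m$ independent terms with mean $t(z)$, and $\|u\|=1$. The expectation of $\mathbb E_\nu\|s-t\|^2$ over the draw is therefore at most $e^{16N/K^2}/m$. Fix a draw for which
$$\mathbb E_\nu\|s-t\|^2\le\frac1{16NK^2},\tag{7}$$
and set $\mathcal T_0=\{0\}\cup\Delta\,\mathcal U$. This set does not depend on the estimator and has the stated size. We now bound $\mathbb E_\nu\langle b(\Delta z),t(z)\rangle$ from both sides.

**Upper bound.** The invariance above and Lemma 4(b) give
$$|\mathbb E_\nu\langle b(\Delta z),s(z)\rangle|=\frac1{4m}\Big|\sum_{u\in\mathcal U}\sum_z\nu(z)\Lambda(z,u)\langle b(\Delta z+\Delta u)-b(\Delta z),u\rangle\Big|\le\varepsilon .$$
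Divide the segment from $0$ to $\Delta z$ into $\lceil A\sqrt{2n}\rceil\le2K\sqrt N$ equal steps. Applying Lemma 4(a) and (d) to each step gives $\|b(\Delta z)\|\le2K\sqrt N\,\varepsilon+K\Delta$. With (7), this yields
$$\mathbb E_\nu\langle b(\Delta z),t(z)\rangle\le\tfrac32\varepsilon+\tfrac14\Delta.\tag{8}$$

**Lower bound.** Let $e_i$ be the $i$th coordinate vector. The same invariance in coordinate $i$ alone gives, for any real function $\phi$ on the grid,
$$\mathbb E_\nu[\phi(z)t_i(z)]=-\frac12\sum_z\sum_{u=\pm1}\nu(z)\frac{1+ut_i(z)}2\,u\,\{\phi(z+ue_i)-\phi(z)\}.$$
For $\phi(z)=\Delta z_i$, this equals $-\Delta/2$. For $\phi(z)=\mathbb E_{\Delta z}M^{(i)}$, Lemma 4(d) applies because $n\Delta^2/N\le1/2$. The absolute value is then at most $\frac12\mathbb E_\nu\operatorname{sd}_{\Delta z}(M^{(i)})$. Averaging over $i$ and using (6),
$$\mathbb E_\nu\langle b(\Delta z),t(z)\rangle\ge\tfrac12\Delta-\tfrac12\varepsilon .$$
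Comparison with (8) gives $\varepsilon\ge\Delta/8$. ∎

For the next lemma, let $\xi_1,\dots,\xi_d$ be the first $d$ binary digits of $x$, coded as signs. For $0\le l\le d$, let
$$\mathcal F_l=\Big\{\varphi(\xi_1,\dots,\xi_l)\prod_{i\in I}\xi_i\ :\ \varphi:\{\pm1\}^l\to\{\pm1\},\ I\subseteq\{l+1,\dots,d\}\Big\}.$$
Then $|\mathcal F_l|=2^{2^l+d-l}$. The class $\mathcal F_0$ consists of the signed interactions, and $\mathcal F_d$ of all sign patterns on $2^d$ cells.

**Lemma 6 (Three or More Samples).** *Let $J\ge3$. Let $1/8\ge A_{l_0}\ge\dots\ge A_d$ be powers of two with $8nA_d^2\le2^d$. Suppose that $\mathcal T\supseteq A_{l_0}\mathcal F_{l_0}$. Suppose also that $\mathcal M$ contains every sum of at most four elements of $A\mathcal F_l$, for each $l_0\le l\le d$ and each power of two $A\in[A_d,A_l]$. Then*
$$\varepsilon\ge\Big(21\sum_{l=l_0}^d A_l^{-1}\Big)^{-1}.$$

*Proof.* For $f$ uniform on $\mathcal F_l$, define the relative bias
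$$E_l(A)=A^{-1}\big(\mathbb E\|b(Af)\|^2\big)^{1/2}.$$
Lemma 4(b) and $b(0)=0$ give $E_{l_0}(A_{l_0})\le2\varepsilon/A_{l_0}$.

**Halving the amplitude.** Lemma 4(c) gives $\|b(2Af)-2b(Af)\|\le4\varepsilon$. Hence, for powers of two with $A_d\le A$ and $2A\le A_l$,
$$E_l(A)\le E_l(2A)+2\varepsilon/A.\tag{9}$$

**Raising the level.** Let $\varphi,\varphi'$ be uniform sign-valued functions of $\xi_1,\dots,\xi_{l-1}$, and let $\chi$ be the product of a uniform subset of $\xi_{l+1},\dots,\xi_d$. Let $s_1,s_2,s_3$ be uniform signs. Take all of these independent, and put $s_4=s_1s_2s_3$. Define
$$f_1=\varphi\chi,\qquad f_2=\varphi'\chi,\qquad f_3=\xi_l\varphi\chi,\qquad f_4=-\xi_l\varphi'\chi .$$
Then
$$f:=\frac12\sum_{i=1}^4s_if_i=\chi\Big\{s_1\varphi\,\frac{1+s_1s_3\xi_l}2+s_2\varphi'\,\frac{1-s_1s_3\xi_l}2\Big\}$$
is uniform on $\mathcal F_l$. A uniformly chosen one of $f_1,\dots,f_4$ is uniform on $\mathcal F_{l-1}$.

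Take $A=A_l$ and apply Lemma 4(c) at most eight times: once to compare $2b(Af)$ with $b(2Af)$, three times to split the sum, and up to four times to extract the signs. This gives
$$\Big\|b(Af)-\frac12\sum_is_i\,b(Af_i)\Big\|\le16\varepsilon .$$
The four signs are pairwise independent and independent of the $f_i$. Therefore
$$\mathbb E\Big\|\frac12\sum_is_i\,b(Af_i)\Big\|^2=\frac14\sum_i\mathbb E\|b(Af_i)\|^2=A^2E_{l-1}(A)^2 .$$
By Minkowski's inequality,
$$E_l(A_l)\le E_{l-1}(A_l)+16\varepsilon/A_l.\tag{10}$$

At level $l-1$, lower the amplitude from $A_{l-1}$ to $A_l$ by (9), and then apply (10). The amplitudes reached by halving are distinct powers of two, each at least $A_d$. Their total cost is thus at most $4\varepsilon/A_d$, and
$$E_d(A_d)\le16\varepsilon\sum_{l=l_0}^dA_l^{-1}+4\varepsilon/A_d.\tag{11}$$

**The last level cannot be learned.** A uniform $f\in\mathcal F_d$ has independent signs on $2^d$ cells. Flipping one sign changes $A_df$ by squared norm $4A_d^2/2^d\le1/(2n)$. For each cell $i$, pair $f$ with its flip on that cell and apply Lemma 4(d) to $M^{(i)}$. By (6), the average over $f$ of $\langle\mathbb E_{A_df}M,f\rangle$ is at most $\varepsilon/2$. Since $\|f\|=1$,
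$$A_dE_d(A_d)\ge-\mathbb E\langle b(A_df),f\rangle\ge A_d-\varepsilon/2 .$$
Combining this with (11) proves the lemma. ∎

## Appendix F. Proofs of Theorems 2 and 3 and Corollary 1

Write $\theta_\mu=\theta(a_\mu)$ and $\theta_\tau=\theta(a_\tau)$, so that $\theta_\mu\ge\theta_\tau>0$.

**Theorem 2, upper bounds.** For $\lambda\le C_0$, take symmetric sup-norm nets of $\mathcal M$ and $\mathcal T$ with radii $\lambda^{a_\mu/2}$ and $\lambda^{a_\tau/2}$. Let $q$ be the equal mixture of the uniform distributions on the two nets. Then $r_\lambda(\mu_j)\lesssim\lambda^{a_\mu}$ and $r_\lambda(\tau)\lesssim\lambda^{a_\tau}$.

For $J=2$, Theorem 1 bounds the risk by a constant times $\lambda^{a_\tau}+\lambda^{a_\mu-1}/n$. The choice $\lambda=C_0n^{-1/(1+a_\tau-a_\mu)}$ satisfies $\lambda n\ge C_0$ and gives $n^{-\gamma_2}$.

For $J\ge3$, use the same base learner in every sample with $\lambda=C_0/n$. Jensen's inequality gives $\|h_\rho-\mu_j\|^2\le F_{\mu_j}(\rho)$, so Lemma 2 gives the rate $n^{-a_\mu}$.

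**Theorem 2, lower bound for $J=2$.** We first allow the classes to depend on $n$. Put
$$k=n^{1/(1+a_\tau-a_\mu)},\qquad A=\tfrac12k^{-a_\mu/2},\qquad N=\lceil k^{1-a_\mu}\rceil,\qquad K=\lceil4k^{(a_\tau-a_\mu)/2}\rceil .$$
Then $2nA^2\le NK^2$, and Lemma 5 gives $\varepsilon^2\gtrsim\Delta^2\asymp k^{-a_\tau}=n^{-\gamma_2}$.

For $\zeta<A$, the entropy of $\mathcal M_0$ is at most
$$N\log\lceil A/\zeta\rceil\lesssim A^{-\theta_\mu}(A/\zeta)^{\theta_\mu}=\zeta^{-\theta_\mu}.$$
For $\zeta<\Delta$, the entropy of $\mathcal T_0$ is at most
$$\log|\mathcal T_0|\lesssim\log k+k^{1-a_\tau}\lesssim\Delta^{-\theta_\tau}\le\zeta^{-\theta_\tau}.$$
At larger radii, the zero function covers the class.

**Theorem 2, lower bound for $J\ge3$.** Take $l_0=0$ and $d=\lceil(1-a_\mu)\log_2n\rceil$. Let $A_l$ be the largest power of two not exceeding
$$\tfrac18\min\{2^{-l/\theta_\mu},\ (d+1)^{-1/\theta_\tau}\}.$$
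Then $8nA_d^2\le2^d$, and
$$\sum_lA_l^{-1}\lesssim2^{d/\theta_\mu}+(d+1)^{1+1/\theta_\tau}\lesssim n^{a_\mu/2}.$$
Take the smallest classes that contain $0$ and meet the conditions of Lemma 6. That lemma gives $\varepsilon^2\gtrsim n^{-a_\mu}$.

The effect class is bounded by $A_0$ and has log-cardinality $O(d+1)\lesssim A_0^{-\theta_\tau}$. It therefore has exponent $a_\tau$.

The regression class is a union of $O((d+1)^2)$ pieces indexed by $(l,A)$. A piece is covered by the zero function at radius $\zeta$ unless $4A_l>\zeta$. In that case its log-cardinality is $O(2^l+d+1)\lesssim A_l^{-\theta_\mu}\lesssim\zeta^{-\theta_\mu}$. The logarithm of the number of pieces then obeys the same bound. Hence the class has exponent $a_\mu$.

**Fixed classes.** In either case, take the union of the classes constructed for $n=2^i$, $i\ge0$. Their entropy constants do not depend on $i$. At radius $\zeta<1$, the number of these classes not covered by the zero function is at most polynomial in $1/\zeta$. The unions therefore have the same exponents. The hypotheses of Lemmas 5 and 6 remain valid when $n$ decreases. For a general $n$ we can thus use the construction for the next power of two. This proves Theorem 2. ∎

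**Theorem 3, upper bounds.** For $J=2$, take $\mathcal D=\mathcal T$, and let $q$ be the equal mixture of the point mass at $0$ and the uniform distribution. Put $\lambda=C_0/\sqrt{n\log p}$, so that $\lambda n\ge C_0$. Then $r_\lambda(\tau)\lesssim\lambda\log p$ and $r_\lambda(\mu_j)\lesssim1$. Theorem 1 gives the rate $\sqrt{\log p/n}$.

For $J\ge3$, apply Lemma 3 with $L=\lceil\frac18\log_2(2n/\log p)\rceil$. Its second term is $O((\log p/n)^{1/4})$, which is $O(L^{-2})$.

**Theorem 3, lower bounds.** For $J=2$, apply Lemma 5 with
$$A=\tfrac12,\qquad K=\lceil4(n/\log p)^{1/4}\rceil,\qquad N=\lceil n/K^2\rceil .$$
Here $16N/K^2\le\frac1{16}\log p+1$ and $NK^2\lesssim n\le p^{1/2}$. Hence $|\mathcal T_0|\lesssim p^{9/16}$, so $|\mathcal T_0|\le p$ for large $n$. The lemma gives $\varepsilon^2\ge1/(256K^2)\gtrsim\sqrt{\log p/n}$.

For $J\ge3$, apply Lemma 6 with
$$A_l=\tfrac18,\qquad d=\lceil\log_2n\rceil,\qquad l_0=\lfloor\log_2(\tfrac12\log p)\rfloor .$$
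The effect class has at most $2n\cdot2^{(\log p)/2}+1\le2p^{0.85}+1$ elements, which is at most $p$ for large $n$. The lemma gives
$$\varepsilon\ge\frac1{168(d-l_0+1)}\gtrsim\frac1{\log(2n/\log p)}.$$
This proves Theorem 3. ∎

**Corollary 1.** The proof of Lemma 6 applies unchanged on $\{-1,1\}^d$, with points in place of cells. Take $l_0=0$ and $A_l=1/8$ for every $l$. ∎
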